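# Dynamic Causality and the Boolean Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Causality (DC), introduced by Gladyshev, Alechina, Dastani, Doder and Logan, defines actual causes in recursive models through a step-by-step evaluation of the structural equations. Their main theorem states that verifying a cause is $D^P$-complete in general, co-NP-complete for binary models, and in PTIME for single variables. It does not fix how the input is represented. We show that when equations are formulas or circuits and effects are arbitrary Boolean formulas, these bounds are the first level of a hierarchy. For models of depth at most $d\ge2$, the three problems are complete for the classes $\mathrm{BH}_{2d}$, co-$\mathrm{BH}_{2d-1}$ and $\mathrm{BH}_{2d-2}$ of the Boolean hierarchy. For unbounded depth all three are $\Theta_2^p$-complete. When effects are evaluated compositionally, we characterize the representations for which the original bounds hold: exactly for the last two bounds, and up to polynomial advice for the first. Finally, for binary models and primitive effects, we classify all finite sets of Boolean gates. Monotone gates, and likewise affine gates, allow causes of any size to be verified in polynomial time.

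## 1 Introduction

Explaining a particular outcome of a system, or assigning responsibility for it, requires identifying its actual causes. A definition of actual causality is therefore judged both by its verdicts and by the cost of reaching them. For Halpern's modified definition HP$^m$, verifying a cause is $D^P$-complete [9].

Gladyshev et al. [7] proposed an alternative, Dynamic Causality (DC). The variables of a model receive their values in steps, each as soon as the values already known determine it. A cause is a minimal set of variables on which some intervention prevents or postpones the effect. Theorem 1 of [7] states that verifying a DC cause is (a) $D^P$-complete in general, (b) co-NP-complete for binary models, and (c) in PTIME for single variables. The proof of (a) is deferred to an extended version, and we are not aware of a published proof. The proofs of (b) and (c) take for granted that a step can be performed in polynomial time.

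That assumption is correct for equations given by tables. For an equation given by a formula, however, deciding whether the known values determine the result is co-NP-complete. The cost of DC then depends on how such tests interact over many steps.

In this paper we determine that cost. For equations given by formulas or circuits, and arbitrary Boolean effects, Theorem 1 gives the following classification. Every entry other than PTIME is a completeness result.

| Depth of the model | General | Binary | Single variable |
|---|---|---|---|
| $1$ | $D^P$ | co-NP | PTIME |
| at most $d$, for fixed $d\ge2$ | $\mathrm{BH}_{2d}$ | co-$\mathrm{BH}_{2d-1}$ | $\mathrm{BH}_{2d-2}$ |
| unbounded | $\Theta_2^p$ | $\Theta_2^p$ | $\Theta_2^p$ |

The first row contains the bounds of [7], and each further layer of the model adds exactly two levels of the Boolean hierarchy. For these inputs DC is thus harder than HP$^m$, unless the polynomial hierarchy collapses.

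We also strengthen the positive side of [7]. For compositionally evaluated effects, Theorem 2 describes the representations for which the original bounds hold at every depth. It includes a proof of (a) for tables. For binary models and primitive effects, Theorem 3 extends tractability from single variables to causes of any size when the gates are all monotone or all affine. It also shows that every other finite set of gates is intractable unless P = NP.

Section 2 gives the definitions, and Section 3 shows by example why the representation matters. The theorems are proved in Section 4. Related work and open questions are discussed in Section 5.

## 2 Preliminaries

The definitions of computations and causes are those of [7]. We add the conventions about inputs that a complexity analysis needs.

### 2.1 Causal Models

**Definition 1** (Causal model). *A causal model $\mathcal M$ has finite sets $\mathcal U$ and $\mathcal V$ of exogenous and endogenous variables. Each variable $V$ has a finite range $\mathcal R(V)$ with at least two elements. Each $V\in\mathcal V$ has an equation $V:=\mathcal F_V$, where $\mathcal F_V$ is a function of a list of distinct other variables, its arguments. A context $\vec u$ assigns values to $\mathcal U$.*

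The *dependency graph* has an edge to $V$ from each argument of $\mathcal F_V$. All our models are *recursive*, meaning that this graph is acyclic. The *depth* of a variable is the largest number of endogenous variables on a path ending in it. The depth of a model is the largest depth of a variable. A model is *binary* if all ranges are $\{0,1\}$.

An *intervention* $I=(\vec X\leftarrow\vec x')$ prescribes values for some endogenous variables. Given the context, $s^I$ denotes the unique solution of the model in which the equations of $\vec X$ are replaced by these values. The *actual* values are those of $s^\emptyset$. A *primitive event* is a formula $V=v$ with $V\in\mathcal V$, and an *effect* is a Boolean combination of primitive events.

**Definition 2** (Format). *A format $K$ is a polynomial-time decidable set of descriptions of functions. A description $e$ lists the ranges of the arguments and of the result, and its function $f_e$ can be evaluated in polynomial time from $e$ and the argument values. In a $K$-model all ranges are listed, and each equation is either given by a description in $K$ or is a copy equation $V:=W$ with $\mathcal R(W)\subseteq\mathcal R(V)$. We write $K_2$ for the descriptions in $K$ in which all ranges are $\{0,1\}$.*

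Tables and circuits are formats. So are *formula equations*, which define a binary variable by a Boolean combination of equalities between arguments and values.

### 2.2 The DC Definition of Cause

A *completion* of a partial assignment is an extension of it to all variables. It need not satisfy the equations.

**Definition 3** (Computation). *For an intervention $I$, let $\mathcal C^I(0)$ be the context. The partial assignment $\mathcal C^I(n+1)$ contains the context, and assigns $V\in\mathcal V$ exactly when $\mathcal F_V$ is constant on the completions of $\mathcal C^I(n)$. The assigned value is the one prescribed by $I$ if there is one, and the constant otherwise.*

In [7], an effect holds at a step if it can be evaluated to true there. This admits two readings.

- Under *compositional evaluation*, primitive events on unassigned variables are undefined. Negation exchanges true and false. A conjunction is true if both conjuncts are true, and false if one of them is false. Other connectives are abbreviations.
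- Under *evaluation by completions*, an effect is true if every completion satisfies it.

Under both readings, truth is preserved when the assignment is extended, and is ordinary truth on complete assignments. The readings agree on primitive events. Let $n_\varphi$ be the first step at which $\varphi$ is true in $\mathcal C^\emptyset$.

**Definition 4** (Dynamic cause). *For nonempty $\vec X\subseteq\mathcal V$, the event $\vec X=\vec x$ is a cause of $\varphi$ in $(\mathcal M,\vec u)$ if:*

**DC1.** *$s^\emptyset$ satisfies $\vec X=\vec x$ and $\varphi$.*

**DC2.** *For some admissible intervention $I=(\vec X\leftarrow\vec x')$, the effect $\varphi$ is not true in $\mathcal C^I(n_\varphi)$.*

**DC3.** *No proper subset of $\vec X$ satisfies* **DC2**.

The proofs in [7] treat an intervention as admissible when every prescribed value differs from the actual one. One may also admit all interventions. Our results hold under both conventions. The *verification problem* asks, given $(\mathcal M,\vec u,\vec X,\vec x,\varphi)$, whether $\vec X=\vec x$ is a cause of $\varphi$.

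### 2.3 The Boolean Hierarchy

All reductions are polynomial-time many-one reductions. The class $D^P$ consists of the differences of two NP languages. Put $\mathrm{BH}_0=\mathrm{PTIME}$ and $\mathrm{BH}_1=\mathrm{NP}$. For $j\ge1$, the class $\mathrm{BH}_{2j}$ consists of the unions of $j$ languages in $D^P$, and $\mathrm{BH}_{2j+1}$ consists of the unions of $j$ languages in $D^P$ and one in NP. The class $\Theta_2^p$ is polynomial time with nonadaptive queries to NP.

For $m\ge1$, a language is in $\mathrm{BH}_m$ iff there are NP languages $L_1\supseteq\dots\supseteq L_m$ such that it consists of the strings lying in an odd number of them [3, 11]. Consequently $\mathrm{BH}_m\subseteq\mathrm{BH}_{m+1}\cap\text{co-}\mathrm{BH}_{m+1}$, and each level is closed under reductions and under polynomial-time case distinctions. If $\mathrm{BH}_m=\text{co-}\mathrm{BH}_m$ for some $m\ge1$, then the polynomial hierarchy collapses [10].

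Call a sequence of propositional formulas $\psi_1,\dots,\psi_m$ *ordered* if its satisfiable members are exactly $\psi_1,\dots,\psi_\ell$ for some $\ell\ge0$. Suppose a polynomial-time map sends ordered sequences to instances of a problem, and the instance is positive iff $\ell$ is odd. We use two criteria.

- If the map works for sequences of a fixed length $m$, the problem is $\mathrm{BH}_m$-hard. This follows from the normal form above and the Cook–Levin theorem. With "even" in place of "odd", the problem is co-$\mathrm{BH}_m$-hard.
- If one map works for all even lengths, the problem is $\Theta_2^p$-hard. This is Wagner's criterion [15]; see also [2, 16].

## 3 Problems With Performing a Step

The first example shows that, for formula equations, causes consisting of one variable cannot be verified in polynomial time unless P = NP.

**Example 1.** *Let $\psi$ be a formula in $q$ propositional variables. Consider the binary model with context $U=0$ and equations*

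- $X:=U$ *and* $H:=U$;
- $G:=H$ *and* $W_i:=H$ *for* $1\le i\le q$;
- $Y:=X\wedge G\wedge\psi(W_1,\dots,W_q)$.

If $\psi$ is unsatisfiable, $Y=0$ is assigned at step 1, whatever is done to $X$. If $\psi$ is satisfiable, it is assigned at step 2 in the actual computation, and at step 3 under $X\leftarrow1$. So $X=0$ is a cause of $Y=0$ iff $\psi$ is satisfiable.

The same difficulty can lie in the effect.

**Example 2.** *Remove $Y$ from Example 1, and take the effect $\neg(X=1\wedge G=1\wedge\psi(W_1=1,\dots,W_q=1))$.*

Only copy equations remain. Under evaluation by completions, $X=0$ is again a cause iff $\psi$ is satisfiable. Both examples rest on the following problem.

**Definition 5** (Constancy). *$\mathrm{Const}(K)$ is the set of pairs $z=(e,\rho)$ such that $e\in K$, $\rho$ fixes some arguments of $f_e$, and the resulting function of the other arguments is constant. The format $K$ is hard if $\mathrm{Const}(K_2)$ is co-NP-hard.*

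Constancy is always in co-NP, since two inputs with different results refute it. Formulas and circuits are hard formats: for a new variable $p$, the formula $p\wedge\psi$ is constant iff $\psi$ is unsatisfiable.

Constancy is in PTIME for tables. It is also in PTIME for Boolean threshold functions and monotone circuits, where it suffices to compare the two extreme completions. The same holds for Horn and 2-CNF formulas, for which satisfiability and validity are both tractable.

## 4 The Complexity of Dynamic Causality

We first express causation as a comparison of three times. We then construct models in which these times can be set as we wish.

### 4.1 The Time of an Effect

The results of this subsection hold for every format and for both ways of evaluating effects.

**Proposition 1.** *For all $I$ and $n$, we have $\mathcal C^I(n)\subseteq\mathcal C^I(n+1)\subseteq s^I$. Every variable of depth at most $n$ is assigned in $\mathcal C^I(n)$.*

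*Proof.* Each claim follows by induction on $n$. If $s^I$ completes $\mathcal C^I(n)$, any constant in Definition 3 equals $\mathcal F_V(s^I)$, so $s^I$ also completes $\mathcal C^I(n+1)$. A function that is constant on the completions of an assignment remains so when the assignment is extended, which gives the first inclusion. Finally, a variable is assigned at most one step after all its arguments are. □

Let $t(I)$ be the least $n\ge1$ such that $\varphi$ is true in $\mathcal C^I(n)$, or $\infty$ if there is none. In a model of depth at most $d$, we have $t(I)\in\{1,\dots,d,\infty\}$. Moreover, $t(I)=\infty$ iff $s^I$ falsifies $\varphi$, which can be checked in polynomial time.

Condition DC1 can also be checked in polynomial time, so we assume from now on that it holds. Define:

- $\tau=t(\emptyset)$;
- $a$, the maximum of $t(I)$ over admissible interventions on proper subsets of $\vec X$;
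- $b$, the maximum of $t(I)$ over admissible interventions on $\vec X$ itself.

Then $\tau\le d$. Also $\tau\le a$, because the empty set is a proper subset of $\vec X$.

An admissible $I$ witnesses DC2 iff $t(I)>\tau$. Indeed, $n_\varphi=\tau$ unless $\varphi$ is true at step 0, and in that case $t$ is identically 1 and there are no witnesses. Hence

$$\vec X=\vec x\text{ is a cause of }\varphi\quad\Longleftrightarrow\quad a\le\tau<b.\tag{1}$$

A computation makes many constancy tests, each depending on earlier answers. Nevertheless, lateness has a short certificate.

**Proposition 2.** *Given an instance, an intervention $I$ and $k\le|\mathcal V|$, deciding whether $t(I)>k$ is in NP. Hence the conditions $\tau>k$, $a>k$ and $b>k$ are in NP.*

*Proof.* The case $k=0$ is trivial. Otherwise compute $s^I$, put $N_0=\mathcal U$, and guess sets of variables $N_1,\dots,N_k$ containing $\mathcal U$.

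For each $1\le j\le k$ and each $V\notin N_j$, guess two complete assignments that agree with $s^I$ on $N_{j-1}$, and check that $\mathcal F_V$ differs on them. Then check that $\varphi$ is not true in the restriction of $s^I$ to $N_k$. Under evaluation by completions, this last check guesses a falsifying completion.

If $t(I)>k$, the checks can be passed by taking $N_j$ to be the domain of $\mathcal C^I(j)$.

Conversely, suppose the checks pass. We show by induction that the domain of $\mathcal C^I(j)$ is contained in $N_j$. This holds for $j=0$. If it holds for $j-1$ and $V\notin N_j$, then the two assignments guessed for $V$ are completions of $\mathcal C^I(j-1)$, by Proposition 1. So $V$ is unassigned at step $j$. It follows that the restriction of $s^I$ to $N_k$ extends $\mathcal C^I(k)$, and therefore $\varphi$ is not true in $\mathcal C^I(k)$.

For $a>k$ and $b>k$, guess $I$ as well. □

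In binary models, only one intervention on $\vec X$ needs to be considered.

**Proposition 3.** *For a binary model, one can compute in polynomial time an admissible intervention $I^*$ on $\vec X$ such that (1) remains valid with $b$ replaced by $b^*=t(I^*)$.*

*Proof.* If all prescribed values must differ from the actual ones, there is only one admissible intervention, as observed in [7].

Suppose instead that all interventions are admissible. Solve the equations in topological order, but give each variable of $\vec X$ the value opposite to the one its equation returns. Let $I^*$ prescribe these values. It is the unique intervention $I$ on $\vec X$ with $s^I(V)\ne\mathcal F_V(s^I)$ for all $V\in\vec X$.

Since $b^*\le b$, it suffices to show that if $a\le\tau$, any intervention $I$ on $\vec X$ with $t(I)>\tau$ equals $I^*$. If $I\ne I^*$, then $s^I(V)=\mathcal F_V(s^I)$ for some $V\in\vec X$. Whenever $\mathcal F_V$ is constant on the completions of $\mathcal C^I(n)$, the constant is then the value that $I$ prescribes for $V$. By induction on $n$, removing $V$ from $I$ leaves the computation unchanged. This gives $a\ge t(I)>\tau$, a contradiction. □

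### 4.2 Timers

**Definition 6** (Timer). *A timer is a model with a context and an effect $E$ that holds in its solution. We refer to the timer by $E$, and write $\mathrm{time}(E)$ for the first step $n\ge1$ at which $E$ is true.*

Different timers always use disjoint variables. The time of a conjunction of timers is the maximum of their times. The empty conjunction $\top$ has time 1. The constants $\top$ and $\bot$ are simplified away when they occur in a formula.

A *chain of length $k$* consists of equations $W_1:=U,\ W_2:=W_1,\ \dots,\ W_k:=W_{k-1}$ on new variables with a common range, where $U$ is exogenous. Its *end* $W_k$ is first assigned at step $k$.

**Proposition 4.** *Given $k\ge2$ in unary, the following timers of depth at most $k$ can be built in polynomial time.*

*(a) For a format $K$ and a pair $z=(e,\rho)$: a timer $E(z,k)$ on a $K$-model, with time 1 if $z\in\mathrm{Const}(K)$ and time $k$ otherwise. The model is binary if $e\in K_2$.*

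*(b) For a propositional formula $\psi$, under evaluation by completions: a timer on a binary model with only copy equations, with time 1 if $\psi$ is unsatisfiable and time $k$ otherwise.*

*Proof.* (a) Introduce a variable $D$ with equation $e$. Each argument fixed by $\rho$ is a new exogenous variable with that value. Each other argument is the end of its own chain of length $k-1$, carrying an arbitrary value. Compute the actual value $v$ of $D$, and take the effect $D=v$.

Before step $k-1$, the assigned arguments are exactly those fixed by $\rho$. From step $k-1$ on, all arguments are assigned. So $D$ is first assigned at step 1 if $z\in\mathrm{Const}(K)$, and at step $k$ otherwise.

(b) Let $G,W_1,\dots,W_q$ be the ends of binary chains of length $k$ carrying the value 0. Take the effect $\neg(G=1\wedge\psi(W_1=1,\dots,W_q=1))$. Before step $k$ none of its variables is assigned, so it is true iff $\psi$ is unsatisfiable. At step $k$ it is true because $G=0$. □

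We now let an intervention choose between timers. Take *control variables* $\vec X=(X_1,\dots,X_r)$, all with range $\{0,1\}$ or all with range $\{0,1,2\}$. Their equations are $X_i:=U$, where $U$ is a new binary exogenous variable with value 0.

A setting of $\vec X$ is *zero* if all entries are 0, *full* if no entry is 0, and *mixed* otherwise. These conditions are expressed by formulas $\mathit{zero}$, $\mathit{full}$ and $\mathit{mixed}$ with $O(r)$ primitive events. Given three timers and a formula $\delta$ over $\vec X$ that is false at the zero setting, put

$$\varphi=\neg\delta\wedge(\mathit{zero}\to E_{\rm zero})\wedge(\mathit{mixed}\to E_{\rm mix})\wedge(\mathit{full}\to E_{\rm full}).$$

**Proposition 5.** *In this model, $\vec X=\vec0$ is a cause of $\varphi$ iff both of the following hold:*

*(i) $r=1$, or else $\mathrm{time}(E_{\rm mix})\le\mathrm{time}(E_{\rm zero})$ and no mixed setting satisfies $\delta$;*

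*(ii) $\mathrm{time}(E_{\rm full})>\mathrm{time}(E_{\rm zero})$, or some full setting satisfies $\delta$.*

*Proof.* DC1 holds. Under any intervention $I$ on control variables, all of them are assigned at step 1, and the timers are unaffected. So $t(I)=\infty$ if the resulting setting satisfies $\delta$. Otherwise $t(I)$ is the time of the timer selected by that setting. In particular, $\tau=\mathrm{time}(E_{\rm zero})$.

Under either convention, the admissible interventions on proper subsets of $\vec X$ produce exactly the zero and mixed settings. Mixed settings exist iff $r\ge2$. Thus (i) says that $a\le\tau$. Given (i), only a full setting can have $t(I)>\tau$, and every full setting is admissible. Thus (ii) then says that $b>\tau$. Now apply (1). □

### 4.3 Complexity

**Theorem 1.** *Let $K$ be a format. Suppose that $K$ is hard, or that effects are evaluated by completions. For each fixed $d\ge1$, the verification problem for $K$-models of depth at most $d$ is:*

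*(a) $\mathrm{BH}_{2d}$-complete in general;*

*(b) co-$\mathrm{BH}_{2d-1}$-complete for binary models;*

*(c) $\mathrm{BH}_{2d-2}$-complete if $|\vec X|=1$ and $d\ge2$, and in PTIME if $|\vec X|=1$ and $d=1$.*

*Without a bound on the depth, all three problems are $\Theta_2^p$-complete. The lower bounds in (c) and for unbounded depth hold for binary models with $|\vec X|=1$. The upper bounds hold for every format and both ways of evaluating effects.*

*Proof.* We begin with the upper bounds. By Proposition 2, every parenthesized condition in (2)–(5) below is in $D^P$.

(a) Since $\tau\le a$ and $1\le\tau\le d$, condition (1) is equivalent to

$$\bigvee_{k=1}^{d}(\tau>k-1\ \wedge\ b>k\ \wedge\ a\le k).\tag{2}$$

This is a $\mathrm{BH}_{2d}$ condition.

(b) Use Proposition 3, and check in polynomial time whether $b^*=\infty$. If so, the instance is negative iff $a>\tau$, that is, iff

$$a>d\ \ \vee\ \bigvee_{k=1}^{d-1}(a>k\ \wedge\ \tau\le k).\tag{3}$$

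This is a $\mathrm{BH}_{2d-1}$ condition. Otherwise $b^*\le d$, and the instance is positive iff

$$\bigvee_{k=1}^{d-1}(\tau>k-1\ \wedge\ b^*>k\ \wedge\ a\le k).\tag{4}$$

This condition is in $\mathrm{BH}_{2d-2}\subseteq\text{co-}\mathrm{BH}_{2d-1}$. So in both cases being a cause is a co-$\mathrm{BH}_{2d-1}$ condition.

(c) Here $a=\tau$. By trying every admissible value, check in polynomial time whether $b=\infty$. If so, the instance is positive. Otherwise it is positive iff

$$\bigvee_{k=1}^{d-1}(b>k\ \wedge\ \tau\le k),\tag{5}$$

which is a $\mathrm{BH}_{2d-2}$ condition.

For unbounded depth, take $d=|\mathcal V|$ and evaluate (2) with $3d$ nonadaptive NP queries.

We turn to the lower bounds. For a formula $\psi$ and $k\ge2$, we can build a binary timer $T(\psi,k)$ of depth at most $k$, whose time is $k$ if $\psi$ is satisfiable and 1 otherwise. If $K$ is hard, reduce unsatisfiability to $\mathrm{Const}(K_2)$ and use Proposition 4(a). Under evaluation by completions, use Proposition 4(b).

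For an ordered sequence $\chi_1,\dots,\chi_{2d-2}$ with $j$ satisfiable members, define

$$\mathit{Odd}=\bigwedge_{k=2}^{d}T(\chi_{2k-3},k),\qquad \mathit{Even}=\bigwedge_{k=2}^{d}T(\chi_{2k-2},k).$$

Both have depth at most $d$, and

$$\mathrm{time}(\mathit{Odd})=1+\lceil j/2\rceil,\qquad \mathrm{time}(\mathit{Even})=1+\lfloor j/2\rfloor.$$

So $\mathrm{time}(\mathit{Odd})>\mathrm{time}(\mathit{Even})$ iff $j$ is odd.

Now let $\psi_1,\dots,\psi_m$ be an ordered sequence in the variables $p_1,\dots,p_q$, with $\ell$ satisfiable members. Write $\hat\psi$ for $\psi$ with each $p_i$ replaced by $X_{i+2}=1$. In each case we apply Proposition 5 and the criteria of Section 2.3.

(a) Let $m=2d$ and $\chi_i=\psi_{i+1}$. Use $q+2$ ternary control variables, with $E_{\rm zero}=\mathit{Even}$, $E_{\rm mix}=\mathit{Odd}$, $E_{\rm full}=\top$ and

$$\delta=(\mathit{full}\wedge\hat\psi_1)\vee(X_1=1\wedge X_2=0\wedge\hat\psi_m).$$

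Full settings realize every truth assignment to the $p_i$, through the values 1 and 2. So (ii) holds iff $\ell\ge1$. Some mixed setting satisfies $\delta$ iff $\psi_m$ is satisfiable. So (i) holds iff $\ell<2d$ and $j$ is even. For $1\le\ell<2d$ we have $j=\ell-1$. Hence the instance is positive iff $\ell$ is odd.

(b) Let $m=2d-1$ and $\chi_i=\psi_i$. Use $q+2$ binary control variables, with $E_{\rm zero}=\mathit{Even}$, $E_{\rm mix}=\mathit{Odd}$, $E_{\rm full}=\top$ and

$$\delta=\mathit{full}\vee(X_1=1\wedge X_2=0\wedge\hat\psi_m).$$

Now (ii) always holds, and (i) holds iff $\ell<2d-1$ and $j$ is even. For $\ell<2d-1$ we have $j=\ell$. Hence the instance is positive iff $\ell$ is even.

(c) Let $m=2d-2$ and $\chi_i=\psi_i$. Use one binary control variable, with $E_{\rm zero}=\mathit{Even}$, $E_{\rm mix}=\top$, $E_{\rm full}=\mathit{Odd}$ and $\delta=\bot$. The instance is positive iff $j=\ell$ is odd.

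The last construction takes polynomial time even when $d$ is part of the input. Wagner's criterion therefore gives $\Theta_2^p$-hardness for unbounded depth. □

Halpern's upper bounds for HP$^m$ are $D^P$ in general and NP for single variables [9]. They only require guessing an intervention and solving the equations, so they hold for every format. This gives the following comparison.

**Corollary 1.** *Under the hypothesis of Theorem 1, consider DC verification for binary models with $|\vec X|=1$. At depth 2 it is not in NP unless NP = co-NP. At depth 3 it is not in $D^P$ unless the polynomial hierarchy collapses.*

*Proof.* At depth 2 the problem is $D^P$-hard, and hence co-NP-hard. At depth 3 it is $\mathrm{BH}_4$-hard, and $\mathrm{BH}_4\subseteq D^P$ would imply $\mathrm{BH}_4=\text{co-}\mathrm{BH}_4$. □

### 4.4 When the Original Bounds Hold

Under evaluation by completions, Theorem 1 covers every format. We now treat every format under compositional evaluation, including formats whose constancy problem is neither tractable nor co-NP-hard.

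**Theorem 2.** *Let $K$ be a format, and let effects be evaluated compositionally. Consider $K$-models of depth at most a fixed $d\ge2$, or of unbounded depth. The verification problem is:*

*(a) $D^P$-hard in general; it is in $D^P$ if $\mathrm{Const}(K)\in\mathrm{NP}$, and only if $\mathrm{Const}(K)\in\mathrm{NP/poly}$;*

*(b) co-NP-hard for binary models, and in co-NP for them iff $\mathrm{Const}(K_2)\in\mathrm{NP}$;*

*(c) in PTIME for $|\vec X|=1$ iff $\mathrm{Const}(K)$ is in PTIME.*

*Proof.* For depth 1, the reductions (a) and (b) in Theorem 1 use no timers $T(\psi,k)$ and only copy equations. They therefore prove the two hardness claims for every format.

Next we prove the "if" directions. Suppose that $\mathrm{Const}(K)$ is in NP. It is also in co-NP, so both outcomes of a constancy test have certificates. Hence the first $|\mathcal V|$ steps of any computation, and with them the exact value of $t(I)$, can be guessed and verified in polynomial time. So $b>\tau$ and $a>\tau$ are NP conditions, and (1) is in $D^P$.

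For binary models the same argument needs only $\mathrm{Const}(K_2)\in\mathrm{NP}$. It shows that the condition "$a>\tau$ or $b^*\le\tau$" is in NP, and Proposition 3 applies.

If $\mathrm{Const}(K)$ is in PTIME, then $t(I)$ can be computed in polynomial time. For $|\vec X|=1$ we can try all values.

For the "only if" directions of (b) and (c), apply Proposition 5 with one binary control variable, $E_{\rm zero}=E_{\rm mix}=\top$, $E_{\rm full}=E(z,2)$ and $\delta=\bot$. The instance has depth at most 2, and is positive iff $z\notin\mathrm{Const}(K)$. It is binary when the description in $z$ belongs to $K_2$. Both claims follow.

It remains to prove the "only if" direction of (a). Since constancy is in co-NP, from an instance $z'$ we can compute a formula $\psi$, in $q$ variables, that is satisfiable iff $z'\notin\mathrm{Const}(K)$. Given also an instance $z$, apply Proposition 5 with $q+2$ ternary control variables and

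$$E_{\rm zero}=E(z,2),\qquad E_{\rm mix}=\top,\qquad\delta=\mathit{full}\wedge\hat\psi.$$

Let $E_{\rm full}$ state the actual value of the end of a chain of length 2, so that its time is 2. Condition (i) always holds, and (ii) holds iff $(z,z')$ belongs to

$$L=\{(z,z'):z\in\mathrm{Const}(K)\text{ or }z'\notin\mathrm{Const}(K)\}.$$

So if verification is in $D^P$, then $L=L_1\setminus L_2$ for NP languages $L_1$ and $L_2$.

We now use Kadin's easy–hard argument [10]. Observe that $(z,z')\in L_2$ implies $z'\in\mathrm{Const}(K)$. Fix $n$, and let $z,z'$ range over instances of length $n$. There are two cases.

- For every $z'\in\mathrm{Const}(K)$ there is a $z$ with $(z,z')\in L_2$. Then the existence of such a $z$ is an NP test for $z'\in\mathrm{Const}(K)$ at this length.
- Some $z'\in\mathrm{Const}(K)$ has $(z,z')\notin L_2$ for all $z$. For this $z'$, we have $z\in\mathrm{Const}(K)$ iff $(z,z')\in L$ iff $(z,z')\in L_1$. This is again an NP test.

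The advice for length $n$ says which case holds, and supplies $z'$ in the second case. Thus $\mathrm{Const}(K)\in\mathrm{NP/poly}$. □

In particular, under compositional evaluation, all three parts of the theorem in [7] hold for tables and for the other tractable formats listed in Section 3.

### 4.5 Primitive Effects

Often the effect is a primitive event $Y=y$. For formula equations, this restriction saves exactly one layer.

**Corollary 2.** *Let $K$ contain all formula equations, and restrict effects to primitive events. For $d\ge1$, the three problems at depth at most $d+1$ have the complexities that Theorem 1 gives for depth at most $d$. For unbounded depth they are $\Theta_2^p$-complete, even for binary models with $|\vec X|=1$.*

*Proof.* We start with the upper bounds. The set $\{Y\}$ satisfies DC2, and the empty set does not. So if $Y\in\vec X$, the instance is positive iff $\vec X=\{Y\}$.

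Suppose $Y\notin\vec X$. If $\tau=1$, the context alone determines $Y$, so $t(I)=1$ for every intervention on a subset of $\vec X$. Hence every disjunct with $k=1$ in (2)–(5) is false. Writing these conditions for depth $d+1$ and deleting those disjuncts gives the bounds.

For the lower bounds, take the instances of Theorem 1 built with Proposition 4(b), which use only copy equations. Add the equation $Y:=\varphi$ and take the effect $Y=1$. For an intervention $I$ on control variables, $\mathcal C^I(n+1)$ contains $Y=1$ iff every completion of $\mathcal C^I(n)$ satisfies $\varphi$.

If $\varphi$ is valid, both the old and the new instance are negative. Otherwise $\varphi$ is not true at step 0, so every finite $t(I)$ increases by exactly one, and infinite values stay infinite. Condition (1) is unchanged. □

Finally, let $B$ be a finite set of Boolean functions. We consider three formats: single gates from $B$, formulas over $B$, and circuits over $B$. A Boolean function is *affine* if it is a constant plus a sum of some of its arguments. Sums of Boolean values are taken modulo 2.

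**Theorem 3.** *For binary models of unbounded depth and primitive effects, the verification problem is:*

*(a) in PTIME in all three formats, for causes of any size, if all functions in $B$ are monotone or all are affine;*

*(b) for every other $B$, co-NP-complete for single gates, and $\Theta_2^p$-complete for formulas and circuits, in the latter two formats even when $|\vec X|=1$.*

*Proof.* (a) Suppose first that all equations are monotone. We treat the effect $Y=1$; for $Y=0$, exchange 0 and 1 throughout.

Let $h_n^I$ be the completion of $\mathcal C^I(n)$ that gives 0 to all unassigned variables. Then $t(I)$ is the first $n$ with $h_n^I(Y)=1$. A monotone function is 1 on all completions iff it is 1 on the least completion. Therefore:

- $h^I_{n+1}(V)=\mathcal F_V(h^I_n)$ if $I$ does not set $V$;
- $h^I_{n+1}(V)=0$ if $I$ sets $V$ to 0;
- $h^I_{n+1}(V)\ge\mathcal F_V(h^I_n)$ if $I$ sets $V$ to 1.

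For $Z\subseteq\mathcal V$, put $t_Z=t(Z\leftarrow\vec0)$. The first two rules compute $t_Z$ in polynomial time. If $I$ sets only variables in $Z$, induction on $n$ gives $h^I_n\ge h_n^{Z\leftarrow\vec0}$, and hence $t(I)\le t_Z$. In particular, $t_Z$ is nondecreasing in $Z$.

Let $Z^+$ consist of the members of $Z$ with actual value 1. We have $h_n^{Z^+\leftarrow\vec0}\le h_n^\emptyset\le s^\emptyset$, so $h_n^{Z^+\leftarrow\vec0}$ vanishes on all of $Z$. It therefore satisfies the same recurrence as $h_n^{Z\leftarrow\vec0}$, and $t_{Z^+}=t_Z$. The intervention $Z^+\leftarrow\vec0$ is admissible. So if $Z$ satisfies DC2, then $Z^+$ does too.

Consequently, all variables of a cause have actual value 1. A set $Z$ of such variables satisfies DC2 iff $t_Z>\tau$. Thus $\vec X=\vec x$ is a cause iff

$$\vec x=\vec1,\qquad t_{\vec X}>\tau,\qquad\text{and}\qquad t_{\vec X\setminus\{V\}}\le\tau\ \text{ for all }V\in\vec X.$$

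This can be checked in polynomial time.

Suppose next that all equations are affine. An affine function is constant on the completions of an assignment iff all arguments with nonzero coefficient are assigned. So the step at which a variable is assigned does not depend on the intervention. An admissible $I$ therefore witnesses DC2 iff $s^I(Y)\ne s^\emptyset(Y)$.

Consider the perturbed equations $V=\mathcal F_V+\varepsilon_V$, with $\varepsilon_V\in\{0,1\}$. By induction along the dependency graph, their solution gives $Y$ the value

$$s^\emptyset(Y)+\sum_{V\in\mathcal V}c_V\varepsilon_V$$

for fixed coefficients $c_V$. For an intervention $I$ on $\vec X$, the assignment $s^I$ solves these equations with $\varepsilon_V=s^I(V)+\mathcal F_V(s^I)$, which is 0 outside $\vec X$. So if $I$ changes $Y$, then $c_V=1$ for some $V\in\vec X$.

Perturbing only this $V$ gives the same solution as the intervention that reverses its actual value. Hence $\{V\}$ satisfies DC2. Every cause therefore consists of one variable, and is verified by solving the equations twice.

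(b) The upper bounds follow from Theorems 1 and 2, since constancy is trivial for a finite set of gates.

For the lower bounds we use the classical extraction of negation and conjunction [12, 13]. Constants are available as new exogenous variables, which are assigned at every step.

Some gate in $B$ is not monotone, so it decreases between two inputs that differ in one coordinate. Fixing the other coordinates gives negation.

Some gate in $B$ is not affine. In its polynomial over $\mathbb F_2$, choose a monomial of least degree among those of degree at least 2. Set the variables outside this monomial to 0, and all but two of its variables to 1. The result has the form

$$g(x,y)=(x+\alpha)(y+\beta)+\gamma.$$

Together with negations, $g$ expresses conjunction using each input once.

Every Boolean formula can thus be rewritten over $B$ and constants with a linear increase in the number of gates. Rewrite the equation of $Y$ in the binary single-variable instances of Corollary 2. With the context fixed, its function is unchanged, and so are all computations. This proves $\Theta_2^p$-hardness.

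For single gates, start from the depth-1 instance in the proof of Theorem 1(b). There $t(I)=1$ if $s^I$ satisfies $\varphi$, and $t(I)=\infty$ otherwise. Using one new variable per gate, and copies where needed, add a variable $O$ such that $O+\alpha$ is the truth value of $\varphi$. Let $h$ be the depth of $O$. Add a chain of length $h$ whose end $W$ has value $1+\beta$. Finally add $Y:=g(O,W)$, and take the effect $Y=1+\gamma$.

Let $I$ be an intervention on control variables. If $s^I$ falsifies $\varphi$, the new effect never holds. If $s^I$ satisfies $\varphi$, then at each step $O$ is either unassigned or equal to $1+\alpha$. So $g$ is nonconstant as long as $W$ is unassigned. The variable $W$ is first assigned at step $h$, and $O$ is assigned by then, so the new effect first holds at step $h+1$.

Thus the time 1 has been replaced by $h+1$ throughout, and (1) is unchanged. This proves co-NP-hardness. □

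## 5 Discussion and Future Work

The closest earlier result is Theorem 1 of Gladyshev et al. [7]. Our control variables extend the construction in their co-NP-hardness proof, where all variables copy one exogenous variable and the formula is placed in the effect. Theorem 2 confirms their bounds when constancy is tractable and effects are evaluated compositionally. If the format is hard, or effects are evaluated by completions, Theorem 1 shows that none of the three bounds holds for unbounded depth unless the polynomial hierarchy collapses.

The complexity of the Halpern–Pearl definitions was studied by Eiter and Lukasiewicz [6], Aleksandrowicz et al. [1] and Halpern [9]. There, causation is the conjunction of an existence condition and a minimality condition. Under DC, both conditions refer to the time $\tau$, which may itself be hard to compute. Each possible value of $\tau$ contributes one $D^P$ condition to (2), and Theorem 1 shows that none of these can be saved unless the Boolean hierarchy collapses. Caltais, Lopuhaä-Zwakenberg and Stoelinga [4] prove that HP$^m$ causes in fault trees can be verified in polynomial time. The monotone case of Theorem 3 is a counterpart for DC, where timing must be tracked as well.

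For binary models without interventions, a step of Definition 3 is an instance of the ultimate approximation of Denecker, Marek and Truszczyński [5]. Strass and Wallner [14] analyse the corresponding fixpoints in abstract dialectical frameworks. Proposition 2 adapts an idea from that literature: an over-approximation certifies that something is not derived. We apply it step by step, because DC compares the times of derivations in different computations. The parity criterion is due to Wagner [15], and the advice argument in Theorem 2 follows Kadin [10].

Several questions remain open. Theorem 2(a) leaves a gap between NP and NP/poly. Theorem 3 concerns Boolean gates, and we do not know the corresponding classification for larger ranges. Finally, our upper bounds use the fact that an assigned variable keeps its value. This fails in the temporal semantics for non-recursive models proposed in [7] and developed in [8], so causes in that setting will need different methods.
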